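\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\title{Maximum Absolute Determinants of Upper Hessenberg\\
Bohemian Matrices: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the $n\times n$ upper Hessenberg matrices with every subdiagonal
entry equal to $s>0$ and upper triangular entries in $[0,t]$. Keating and
Kele\c{s} showed that for $s\le t$ their maximum absolute determinant is a
generalized Fibonacci number, as Fasi and Negri Porzio had conjectured for
$s=1$ and integer $t$. We prove this by a short induction on two numbers, the
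positive and the negative total of the normalized leading minors. One further
exchange argument gives the maximum for every $s>t$, including the two ranges
of $s/t$ treated separately by Keating and Kele\c{s}.
\end{abstract}

\noindent\textbf{Key words.} Bohemian matrix, Hessenberg matrix, maximum
determinant, linear recurrence.

\noindent\textbf{AMS subject classifications.} 15A15, 15B36, 11B39.

\section{Introduction}

A family of matrices is Bohemian when its entries come from a fixed finite set
of integers. Upper Hessenberg families have received particular attention
\cite{Chan,FN}, and one basic question is how large their determinants can be.
Ching \cite{Ching} answered it for $(0,1)$-matrices. Fasi and Negri Porzio
\cite{FN} treated entries in $\{0,1,2\}$ with unit subdiagonal, and conjectured
the answer for $\{0,1,\dots,d\}$.

Keating and Kele\c{s} \cite{KK} proved the conjecture, allowing a real interval
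$[0,t]$ of entries and a subdiagonal value $0<s\le t$. They expand the
determinant twice, estimate the terms in pairs by a case analysis, and solve an
inequality involving all the earlier maxima. They also treat $s/t$ just above
$1$, using Ching's classification of the extremal $(0,1)$-matrices, and $s/t$
very large, by studying the determinant one coefficient at a time.

Here all three results come from one observation. Once the first $k$ columns
are chosen, the range of the next leading minor depends on just two numbers.
For $s\le t$, the theorem follows by bounding the smaller and the larger of
them. Section~\ref{sec:I} contains the whole of this proof. The two sections
after it deal with $s>t$. No outside result is used in the proofs.

The closest earlier work outside \cite{KK} concerns the linear recurrence
\eqref{eq:rec} below, which is standard and also describes inverses of
triangular matrices. Alt{\i}n{\i}\c{s}{\i}k et al.\ \cite[Theorem~2.1]{AKYD}
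obtain the Fibonacci bound for $(0,1)$ coefficients by a case analysis.
Berenhaut and Lund \cite{BL} give optimal bounds for recurrences with
coefficients in intervals containing zero, and Berenhaut and Morton \cite{BM}
treat negative coefficients. As we recall these two papers (we have not
rechecked their statements or proofs), they too choose extreme coefficients
according to the signs of the earlier terms, and \cite{BM} reaches a piecewise
bound of the same form as Theorems~\ref{thm:II} and~\ref{thm:III}. We therefore
claim no priority for the formulas or for separating terms by sign. Our two
numbers evolve under a pair of shear matrices. The largest entries of products
of integer shears were found by Han, Masuda, Singh and Thiel \cite{HMST},
extending work of Bromberg, Shpilrain and Vdovina and in the spirit of Lucas's
theorem on the maxima of Stern's sequence. Lemma~\ref{lem:fib} is an induction
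of that kind. What we contribute is the short route to the determinant
theorems.

\section{Results}

The following problem was posed in \cite{KK}.

\begin{problem}\label{prob}
Given $t>0$ and a real number $s$, find the largest value $M_n$ of $|\det A|$
over all $n\times n$ matrices $A=(a_{ij})$ such that $a_{ij}\in[0,t]$ for
$i\le j$, $a_{ij}=s$ for $i=j+1$, and $a_{ij}=0$ for $i>j+1$.
\end{problem}

For $s<0$ the answer is $t(t-s)^{n-1}$; see \cite{FN} and
\cite[Theorem~2.5]{KK}. We assume $s>0$ throughout. The main theorem is
\cite[Theorem~2.6]{KK}.

\begin{theorem}\label{thm:I}
If $0<s\le t$, then $M_1=t$, $M_2=t^2$, and $M_n=tM_{n-1}+s^2M_{n-2}$ for all
$n\ge3$.
\end{theorem}

\begin{remark}
The maximum will be attained with all upper triangular entries in $\{0,t\}$.
Taking $s=1$ and $t=d$ therefore gives the conjecture of Fasi and Negri Porzio.
\end{remark}

The next two theorems together cover all $n$ and all $s>t$.

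\begin{theorem}\label{thm:II}
If $s>t>0$ and $c=\lceil s/t\rceil$, then
\[
M_{2c-1}=s^{2c-2}t+(c-1)^2s^{2c-4}t^3,\qquad M_{2c}=(2c-1)s^{2c-2}t^2,
\]
and $M_n=tM_{n-1}+s^2M_{n-2}$ for all $n>2c$.
\end{theorem}

\begin{theorem}\label{thm:III}
If $s/t>\lfloor n/2\rfloor$, that is, if $n\le2\lceil s/t\rceil-1$, then
\[
M_n=s^{n-1}t+\Big\lfloor\frac n2\Big\rfloor
\Big\lfloor\frac{n-1}2\Big\rfloor s^{n-3}t^3 .
\]
\end{theorem}

\begin{remark}
For $t<s\le2t$, Theorem~\ref{thm:II} gives $M_4=3s^2t^2$,
$M_5=s^4t+4s^2t^3$, and the recurrence for $n>5$. Theorem~\ref{thm:I} gives the
same at $s=t$. This is \cite[Theorem~2.8]{KK}, with the unspecified small
number $\epsilon(n)$ there replaced by $1$. Theorem~\ref{thm:III} is
\cite[Theorem~2.9]{KK} with the hypothesis $s/t>\frac45n^2$ weakened.
\end{remark}

All the proofs use the following notation.

\begin{definition}
Put $r=t/s$. For a matrix $A$ as in Problem~\ref{prob}, let $D_k$ be its
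leading $k\times k$ minor, with $D_0=1$, and put $x_k=D_k/(-s)^k$. Define
\[
P_k=\sum_{i=0}^k\max\{x_i,0\},\qquad Q_k=\sum_{i=0}^k\max\{-x_i,0\}.
\]
These two \emph{totals} depend only on the first $k$ columns of $A$, and
$(P_0,Q_0)=(1,0)$.
\end{definition}

\section{Case I}\label{sec:I}

We prove Theorem~\ref{thm:I} with two lemmas. The first holds for every $s>0$.

\begin{lemma}\label{lem:step}
For $1\le k\le n$ we have $-rP_{k-1}\le x_k\le rQ_{k-1}$. Whatever the first
$k-1$ columns are, either bound can be attained by choosing
$a_{1k},\dots,a_{kk}$ in $\{0,t\}$.
\end{lemma}

\begin{proof}
Expand $D_k$ along its last column. Deleting row $i$ and column $k$ leaves a
block triangular matrix with determinant $D_{i-1}s^{k-i}$. Hence
$D_k=\sum_{i=1}^k(-s)^{k-i}a_{ik}D_{i-1}$, that is,
\begin{equation}\label{eq:rec}
x_k=-\sum_{i=1}^k\frac{a_{ik}}{s}\,x_{i-1},\qquad 0\le\frac{a_{ik}}{s}\le r .
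\end{equation}
This is smallest when $a_{ik}=t$ for $x_{i-1}>0$ and $a_{ik}=0$ otherwise. It
is largest when $a_{ik}=t$ for $x_{i-1}<0$ and $a_{ik}=0$ otherwise.
\end{proof}

Thus each new column leaves one total unchanged and increases the other by at
most $r$ times the unchanged one. Define $F_0=0$, $F_1=1$ and
$F_{k+1}=rF_k+F_{k-1}$.

\begin{lemma}\label{lem:fib}
If $r\ge1$, then $\min\{P_k,Q_k\}\le F_k$ and $\max\{P_k,Q_k\}\le F_{k+1}$ for
$0\le k\le n$.
\end{lemma}

\begin{proof}
This is true for $k=0$. Suppose that it holds for some $k<n$, and let $p\le q$
be the two totals at that stage. After the next column, one total is unchanged,
and so is at most $F_{k+1}\le F_{k+2}$. Since $(r-1)(q-p)\ge0$, the other is at
most
\[
\max\{p+rq,\;q+rp\}=p+rq\le F_k+rF_{k+1}=F_{k+2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:I}]
The two lemmas give $|x_n|\le r\max\{P_{n-1},Q_{n-1}\}\le rF_n$. For equality,
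choose the columns so as to attain the lower and upper bounds of
Lemma~\ref{lem:step} alternately, starting with the lower. The pair $(P_k,Q_k)$
then runs through $(F_1,F_0)$, $(F_1,F_2)$, $(F_3,F_2)$, $(F_3,F_4),\dots$, and
$|x_n|=rF_n$. Therefore $M_n=s^nrF_n=s^{n-1}tF_n$, which has the stated initial
values and recurrence.
\end{proof}

\section{Case II}

Now let $s>t$, so that $r<1$. The integer $c=\lceil s/t\rceil$ satisfies
$(c-1)r<1\le cr$. Since $p+rq$ may now be less than $q+rp$, we have to look
ahead. For $p,q\ge0$ define
\[
\Phi_0(p,q)=\max\{p,q\},\qquad
\Phi_m(p,q)=\max\{\Phi_{m-1}(p+rq,q),\;\Phi_{m-1}(p,q+rp)\}.
\]
By induction, each $\Phi_m$ is symmetric, convex, and nondecreasing in both
variables. By Lemma~\ref{lem:step}, a new column takes the totals $(p,q)$ to a
pair bounded coordinatewise by $(p+rq,q)$ or by $(p,q+rp)$, and both of these
pairs can be attained. So the largest possible value of
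$\max\{P_{n-1},Q_{n-1}\}$ is $\Phi_{n-1}(1,0)$. Applying the lemma to the last
column gives
\begin{equation}\label{eq:value}
M_n=s^{n-1}t\,\Phi_{n-1}(0,1).
\end{equation}

The next lemma says that we should either add to the smaller total now, or add
to the larger total at every remaining step.

\begin{lemma}\label{lem:exchange}
If $r<1$, $0\le p\le q$ and $m\ge1$, then
$\Phi_m(p,q)=\max\{q+mrp,\;\Phi_{m-1}(p+rq,q)\}$.
\end{lemma}

\begin{proof}
Adding to the second coordinate $m$ times shows that $\Phi_m(p,q)\ge q+mrp$.
It therefore suffices to bound $\Phi_{m-1}(p,q+rp)$ by the right-hand side.
For $m=1$ it equals $q+rp$. For $m\ge2$, put $u=p+rq$ and $v=q+rp$. By
induction on $m$,
\[
\Phi_{m-1}(p,q+rp)=\max\{q+mrp,\;\Phi_{m-2}(u+r^2p,v)\}.
\]
As $u\le v$, the point $(u+r^2p,v)$ lies on the segment joining $(u,v+r^2p)$ to
$(v+r^2p,u)$. Convexity and symmetry, followed by monotonicity and the
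definition of $\Phi_{m-1}$, give
\[
\Phi_{m-2}(u+r^2p,v)\le\Phi_{m-2}(u,v+r^2p)\le\Phi_{m-2}(u,q+ru)
\le\Phi_{m-1}(u,q),
\]
where we used $q+ru=v+r^2q$.
\end{proof}

Let $(p_0,q_0)=(0,1)$, and let $(p_{k+1},q_{k+1})$ be the pair
$(p_k+rq_k,q_k)$ arranged in nondecreasing order. Write $N=n-1$. Repeated use
of Lemma~\ref{lem:exchange} in \eqref{eq:value} yields
\begin{equation}\label{eq:max}
M_n=s^{n-1}t\max_{0\le k\le N}f(k),\qquad f(k)=q_k+(N-k)rp_k .
\end{equation}
The pairs are given by
\begin{equation}\label{eq:pairs}
(p_k,q_k)=(kr,1)\quad(k\le c-1),\qquad
(p_{k+1},q_{k+1})=(q_k,\,p_k+rq_k)\quad(k\ge c-1).
\end{equation}
The first formula holds because $(c-1)r<1$. The second requires
$q_k-p_k\le rq_k$. This is true at $k=c-1$ because $cr\ge1$, and it persists,
since then $q_{k+1}-p_{k+1}=p_k+rq_k-q_k\le rq_k\le rq_{k+1}$. Substituting
\eqref{eq:pairs} into $f$, we obtain
\begin{align}
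f(k)&=1+k(N-k)r^2 &&(0\le k\le\min\{c-1,N\}),\label{eq:early}\\
f(k+1)-f(k)&=\big((N-k)r-1\big)(q_k-p_k) &&(c-1\le k<N).\label{eq:late}
\end{align}
The difference \eqref{eq:late} is nonnegative if $N-k\ge c$ and nonpositive if
$N-k\le c-1$.

\begin{proof}[Proof of Theorem~\ref{thm:II}]
Let $n\ge2c-1$, so that $c-1\le N/2$. By \eqref{eq:early} and \eqref{eq:late},
$f$ is nondecreasing up to $k=n-c$ and nonincreasing afterwards. Hence
\[
M_n=s^{n-1}t\,g_n,\qquad g_n=q_{n-c}+(c-1)rp_{n-c}.
\]
By \eqref{eq:pairs}, $g_{2c-1}=1+(c-1)^2r^2$ and $g_{2c}=(2c-1)r$. Also by
\eqref{eq:pairs}, both $(p_k)$ and $(q_k)$ satisfy $y_{k+2}=ry_{k+1}+y_k$ for
$k\ge c-1$. So $g_n=rg_{n-1}+g_{n-2}$ for $n>2c$, and multiplying by $s^{n-1}t$
gives the theorem.
\end{proof}

\section{Case III}

The remaining case is the other possible position of the maximum in
\eqref{eq:max}.

\begin{proof}[Proof of Theorem~\ref{thm:III}]
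The case $n=1$ is trivial. For $n\ge2$ the hypothesis gives $s>t$ and
$N\le2c-2$. Every difference in \eqref{eq:late} is then nonpositive, so the
maximum of $f$ occurs in the range of \eqref{eq:early}. That range contains
$k=\lfloor N/2\rfloor$. The maximum is therefore
$1+\lfloor N/2\rfloor\lceil N/2\rceil r^2$, and \eqref{eq:max} gives the
result.
\end{proof}

\section{Concluding Remarks}

Theorems~\ref{thm:I}, \ref{thm:II} and~\ref{thm:III} answer Problem~\ref{prob}
for all $s>0$. We end with three consequences that bear on the questions in
\cite[Section~6]{KK}.

\begin{enumerate}
\item The proofs produce a maximizing matrix from a sequence of signs
$\sigma_0,\dots,\sigma_n$, namely the signs of $x_0,\dots,x_n$. For $i\le j$,
take $a_{ij}=t$ if $\sigma_{i-1}\ne\sigma_j$ and $a_{ij}=0$ otherwise. For
$s\le t$ the signs alternate, which gives the matrix $U_n$ of \cite{KK}. For
$s>t$ and $n\ge3$, the runs of equal signs have lengths
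\[
\begin{array}{ll}
(1,\lfloor N/2\rfloor,\lceil N/2\rceil,1)&\text{if }n<2c,\\[2pt]
(1,2c-1,1)&\text{if }n=2c,\\[2pt]
(1,c,1,\dots,1,c,1)&\text{if }n>2c,
\end{array}
\]
with $n-2c-1$ ones in the middle of the last list. We do not classify all
maximizing matrices.

\item The threshold for the formula of Theorem~\ref{thm:III} is at most linear
in $n$, and for even $n\ge4$ it cannot be lowered below $n/2$. Indeed, if
$n=2c$ and $c-1<s/t<c$, then $M_n$ exceeds that formula by
$s^{n-1}t\,(cr-1)\big(1-(c-1)r\big)>0$.

\item For fixed $n$, the number of entries equal to $t$ in a maximizing matrix
can depend on $s/t$. For $n=6$, the matrix above has $12$ such entries when
$s<t$, and $10$ when $2<s/t<3$.
\end{enumerate}

\end{document}
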